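# Learning from a Moving Input: Agnostic Learning of Halfspaces and Neural Networks from Langevin Trajectories

Claude

*Autonomous unpublished manuscript*

## Abstract

Agnostic learning of a halfspace from independent examples is believed to need time exponential in $1/\epsilon$, even for Gaussian inputs. We show that this barrier disappears when the inputs diffuse. The learner passively observes one labeled trajectory of the Langevin dynamics of an unknown isotropic log-concave distribution on $\mathbb R^d$. For an arbitrary conditional law of the label, it reaches the error of the best halfspace plus $\epsilon$ in time $\exp(\operatorname{polylog}(d/\epsilon))$. Similar bounds hold for two-layer networks of any width and polynomial total weight, and for weakly log-concave inputs with a Poincaré inequality. The algorithm makes no queries and never estimates the density or its score. It locates large Fourier coefficients by rounding moment tensors of the increments of the trajectory. The main analytic step is that, for every log-concave distribution, the stationary increment over time $t$ has Poincaré constant at most $12t$.

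## 1 Introduction

In agnostic learning, the labels are unrestricted and the learner competes with the best function in a given class. Assumptions on the inputs help only partly. For halfspaces under the Gaussian distribution, polynomial regression reaches excess error $\epsilon$ in time $d^{\operatorname{poly}(1/\epsilon)}$ (Kalai et al., 2008). Statistical query and cryptographic lower bounds indicate that the exponential dependence on $1/\epsilon$ is unavoidable.

These lower bounds concern independent examples. Data from a physical system or a Monte Carlo simulation instead arrive as a trajectory, in which consecutive inputs are close. On the Boolean cube, such correlations give a passive learner part of the power of membership queries (Bshouty et al., 2005). The algorithms rely on a known product distribution, whose random walk is diagonal in the Fourier basis.

Kanade and Mossel (2015) proposed extending this theory to Markov chains with non-product stationary distributions. The difficulty is that such chains have no explicit eigenbasis. When the distribution is unknown, the learner cannot even separate the drift of the chain from its noise. We consider the basic continuous case: **does a trajectory remove the exponential cost of agnostic learning when the input distribution is unknown and has no product structure?**

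We prove that it does, for every isotropic log-concave distribution. No smoothness is needed, so reflected Brownian motion in an unknown isotropic convex body is included.

### 1.1 Summary of Results

We give (a) an algorithm, TRAIL (Tensor Rounding for Agnostic learning from Increments of Langevin dynamics), (b) quasi-polynomial bounds on its running time for classification and regression, and (c) a dimension-free Poincaré inequality for increments. In the next two statements, the input follows the stationary Langevin dynamics of an unknown isotropic log-concave distribution, observed at a sufficiently small inverse-polynomial time step.

**Theorem 1 (Informal result for classification).** *For any conditional law of the label, TRAIL attains the error of the best halfspace plus $\epsilon$ in time $\exp(\operatorname{polylog}(d/\epsilon))$. It competes with all Boolean functions of $k$ halfspaces in time $\exp(\operatorname{poly}(k,\log(d/\epsilon)))$.*

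**Theorem 2 (Informal result for regression).** *For labels in $[-1,1]$, TRAIL attains the squared risk of the best two-layer network of total weight $L$ plus $\epsilon$ in time $\exp(\operatorname{polylog}(dL/\epsilon))$. The network may have any width, and each neuron may have its own Lipschitz or threshold activation.*

Corollary 1 gives the formal statements. The trajectory length obeys the same bounds. At $\epsilon=1/\operatorname{poly}(d)$, the running time for halfspaces falls from exponential to quasi-polynomial.

**Why do increments help?** Suppose the label correlates with $e^{i\langle\omega,x\rangle}$. Moments of the input generally reveal $\omega$ only at a degree that grows with $\|\omega\|$. By reversibility, the product of two labels at lag $t$ correlates with $e^{i\langle\omega,X_t-X_0\rangle}$. This increment has scale $\sqrt t$, so a suitable lag brings $\omega$ within reach of moments of polylogarithmic degree.

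**What replaces knowledge of the distribution?** We use polynomial features adapted to the law of the increment, whose coefficients can be estimated from data. A Poincaré inequality bounds the Frobenius norms of the resulting tensors. Tensors of small Frobenius norm can be large only near a few directions, and we can find vectors correlated with those directions.

### 1.2 Related works

**Independent examples:** Kalai et al. (2008) and Kane, Klivans and Meka (2013) treat halfspaces and functions of halfspaces under log-concave inputs, in time polynomial in $d$ when the other parameters are fixed. For Gaussian halfspaces the best dependence on dimension is $d^{O(1/\epsilon^2)}$, now also attained by a proper learner (Tikhonov and Vasilyan, 2026). It is optimal for statistical queries (Diakonikolas et al., 2021). Tiegel (2023) and Diakonikolas, Kane and Ren (2023) give lattice-based hardness.

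**Membership queries:** Diakonikolas et al. (2024) agnostically learn Gaussian halfspaces with queries in time $\operatorname{poly}(d)2^{\operatorname{poly}(1/\epsilon)}$, and treat more general multi-index models. This is the closest result we know for our function classes. We obtain an exponentially better dependence on $1/\epsilon$, with weaker access and an unknown distribution.

**Trajectories:** For the random walk on the cube, Bshouty et al. (2005) learn DNF formulas, and Jackson and Wimmer (2014) learn thresholds of parities in quasi-polynomial time. Cornacchia, Mikulincer and Mossel (2026) show that SGD learns juntas from this walk. Kanade and Mossel (2015) learn juntas from Markov chains for random fields. We know of no earlier bound subexponential in $1/\epsilon$ in our setting.

**Techniques:** Extracting Fourier information from products of nearby labels is due to Bshouty et al. (2005). Janzamin, Sedghi and Anandkumar (2015) extract hidden directions from cross-moments between labels and the score tensors of a known density. We form such cross-moments with Appell tensors. These are the adjusted polynomials of Liu and Li (2022), and the variance bound in Lemma 6 is their argument. Rounding by Gaussian contraction follows Barak, Kelner and Steurer (2015) and Ma, Shi and Steurer (2016). The outer loop is the boosting argument of Trevisan, Tulsiani and Vadhan (2009), and its use for loss minimization follows Gopalan et al. (2023).

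## 2 Preliminaries and Problem Formulation

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $e_\omega(x)=e^{i\langle\omega,x\rangle}$. For a tensor $T$ of order $q$, let $T(u)=\langle T,u^{\otimes q}\rangle$. The function $\operatorname{clip}$ projects onto $[-1,1]$, and $\operatorname{sgn}(0)=1$. Running times count arithmetic operations, elementary function evaluations and Gaussian draws.

**Poincaré constant:** A random vector $Z$ has Poincaré constant at most $c$ if
$$\operatorname{Var}g(Z)\le c\,\mathbb E\|\nabla g(Z)\|^2\qquad\text{for all }g\in C_c^\infty .$$
Such a vector has exponential tails, so the inequality extends to polynomials. If $Z$ is centered, then $\operatorname{Cov}Z\preceq cI$ and, for a universal $C_0\ge1$, every monomial of degree $j\ge1$ satisfies
$$\|Z^\nu\|_{L^2}\le(C_0j\sqrt c)^j.\tag{1}$$
See Bakry, Gentil and Ledoux (2014, Section 4.4) for the tail bound, from which (1) follows by Hölder's inequality.

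### 2.2 Problem formulation

Let $\mu$ be an unknown distribution with density $e^{-V}$. Its stationary Langevin diffusion is
$$dX_t=-\nabla V(X_t)\,dt+\sqrt2\,dB_t,\qquad X_0\sim\mu .$$
For non-smooth log-concave $\mu$, this means the reversible process with Dirichlet form $\int\|\nabla g\|^2d\mu$ (Ambrosio, Savaré and Zambotti, 2009). Its semigroup $P_t=e^{t\mathcal L}$ is self-adjoint and positive semidefinite on $L^2(\mu)$. Put $\Delta_t=X_t-X_0$.

**Observations:** The learner sees $(X_t,Y_t)$ at times $t=0,h,2h,\dots$. Given the path, the labels $Y_t\in[-1,1]$ are independent, and each is drawn from a fixed but arbitrary conditional law given $X_t$. Deterministic labels are a special case. Risks are measured on a fresh stationary pair $(X,Y)$.

**Bursts:** A burst consists of the observations in one time window of unit length. Widely separated bursts are nearly independent (Lemma 9). We describe the algorithm as drawing a fresh batch of bursts for each estimation step.

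## 3 TRAIL Algorithm

The algorithm maintains a predictor and searches for features correlated with its residual. The parameters are set in Section 4.

**Algorithm 1: TRAIL.** Start with $p=0$ and repeat at most $\lceil\chi^{-2}\rceil$ times.

1. Run Procedure 3 repeatedly on the labels $(Y_t-p(X_t))/2$, and collect all returned frequencies.
2. Form the candidates $\pm p$, $\pm\operatorname{sgn}p$ and $\operatorname{Re}(z\,e_\xi(x)x^\nu)/H$, where $\xi$ is a collected frequency, $|\nu|<n$ and $z\in\{\pm1,\pm i\}$.
3. Estimate $\mathbb E[(Y-p(X))\phi(X)]$ to within $\chi$ for every candidate $\phi$.
4. If some estimate is at least $3\chi$, set $p\leftarrow\operatorname{clip}(p+\chi\phi)$ for that $\phi$. Otherwise return $p$.

### 3.1 Appell tensors

Let $Z$ be centered with Poincaré constant at most 1, and let $F$ be a complex random variable with $|F|\le1$. Define symmetric tensor-valued polynomials $A_m$ by expanding near $\theta=0$:
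$$\frac{e^{\langle\theta,z\rangle}}{\mathbb Ee^{\langle\theta,Z\rangle}}=\sum_{m\ge0}\langle A_m(z),\theta^{\otimes m}\rangle .\tag{2}$$
Set
$$T_m=\mathbb E[F\,A_m(Z)],\qquad C_m=\mathbb E[Z\otimes A_{m+1}(Z)].$$
By (2), $C_m$ gives the degree-$(m+1)$ part of $\nabla\log\mathbb Ee^{\langle\theta,Z\rangle}$. It is therefore a multiple of the cumulant tensor of order $m+2$, and is fully symmetric.

For $\mathbf j\in[d]^m$, let $C_m[\mathbf j]$ be the symmetric matrix obtained by fixing the last $m$ indices. For an even integer $\ell$, define a tensor $S_m$ of order $m\ell$ with entries
$$S_m[\mathbf j_1,\dots,\mathbf j_\ell]=\frac1d\operatorname{tr}\big(C_m[\mathbf j_1]\cdots C_m[\mathbf j_\ell]\big).$$
The *tensor list* of $(Z,F)$ consists of $\operatorname{Re}T_m$, $\operatorname{Im}T_m$ and $S_m$ for $1\le m\le n$. All entries are polynomials in moments of $(Z,F)$, and we estimate them by substituting empirical moments.

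### 3.2 Tensor rounding

**Procedure 2: Rounding a real tensor of order $q$.**

1. Choose $j\in\{0,\dots,q-1\}$ uniformly.
2. Contract the first $j$ modes with independent standard Gaussian vectors. View the result as a $d\times d^{q-j-1}$ matrix $U$.
3. Draw another standard Gaussian vector $G$ and return $UG/\|UG\|$. Return any unit vector if $UG=0$.

### 3.3 Frequency search

Each step guesses the distance $r$ to a large Fourier coefficient and moves toward it.

**Procedure 3: Frequency search.** Start at $\xi=0$, perform the following $J$ times, and return all visited points.

1. Choose $r$ uniformly from $\{W2^{-j}:1\le j\le j_{\max}\}$.
2. If $r\ge\lambda/(2\sqrt\kappa)$, let $t$ be the largest multiple of $h$ not exceeding $(\lambda/(10\kappa r))^2$, and use
$$Z=\frac{\Delta_t}{5\kappa\sqrt t},\qquad F=Y_0Y_t\,e_\xi(\Delta_t).\tag{3}$$
Otherwise use
$$Z=X_0/\sqrt\kappa,\qquad F=Y_0\,e_\xi(X_0).\tag{4}$$
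3. Choose a uniformly random tensor from the list of $(Z,F)$. Estimate it and apply Procedure 2 to obtain $v$.
4. Set $\xi\leftarrow\xi+\gamma rv$.

## 4 Guarantee for Fourier Features

We first show that the final residual has no large Fourier coefficient in a prescribed ball. Fix $\kappa,W\ge1$ and $\alpha,\delta\in(0,1/4]$. Call a quantity *moderate* if it is at most
$$\exp\Big(\big(\kappa\log\tfrac{dW}{\alpha\delta}\big)^{C}\Big)$$
for a universal constant $C$.

**Conditions for Theorem 3:**

- **Spread and mixing:** $\mu$ has mean zero, covariance at least $I$, and Poincaré constant at most $\kappa$.
- **Curvature:** Either $\mu$ is log-concave, or $V$ is smooth with $\nabla^2V\succeq-\kappa I$ and bounded derivatives of each order at least two. The sizes of these derivative bounds play no role.
- **Time step:** $h\le(10\kappa W)^{-2}$.

Every isotropic log-concave distribution satisfies the first two conditions with $\kappa=O(\log 2d)$, by the bound of Klartag (2023) on its Poincaré constant.

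**Settings of algorithm in Theorem 3:**

- Degrees: $\lambda=\lceil40\kappa^{3/2}\sqrt{\log(4/\alpha)}\rceil$, $n=6\lambda^2$ and $\ell=2\lceil\log_2 2d\rceil$.
- Search: $\eta=(2\lambda)^{-3}$, $\gamma=\eta/32$, $j_{\max}=\lceil\log_2(2\sqrt\kappa W/\alpha)\rceil$ and $J=\lceil8j_{\max}/\gamma^2\rceil$.
- Boosting: $H=(C_0n\sqrt\kappa)^n$ and $\chi=\alpha/(24(d\lambda)^nH)$.
- The batch sizes and numbers of repetitions are sufficiently large moderate numbers.

**Theorem 3 (TRAIL guarantees: Fourier features).** *Under these conditions and settings, TRAIL observes one trajectory for a moderate length of time. Its running time is a moderate multiple of $1/h$. With probability at least $1-\delta$ it returns $p:\mathbb R^d\to[-1,1]$, computable in moderate time, such that*
$$\big|\mathbb E[(Y-p(X))\phi(X)]\big|\le2\alpha\quad\text{for every }\phi\in\{e_\omega:\|\omega\|\le W\}\cup\{p,\operatorname{sgn}p\}.\tag{5}$$

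Section 7 outlines the proof, and Appendices A–C complete it.

## 5 Risk Bounds

Let $\mathcal F(B,W,\epsilon)$ be the set of real functions within $L^1(\mu)$ distance $\epsilon$ of some $\int e_\omega\,d\pi(\omega)$, where $\pi$ is a complex measure on $\{\|\omega\|\le W\}$ of total variation at most $B$.

**Theorem 4 (TRAIL guarantees: risk bounds).** *Let $\epsilon\le1/4$, and suppose $p$ satisfies (5) with $\alpha=\epsilon/(B+1)$. Then, for every $c\in\mathcal F(B,W,\epsilon)$:*

1. *$\mathbb E(Y-p(X))^2\le\mathbb E(Y-c(X))^2+8\epsilon$.*
2. *If $Y$ and $c$ take values in $\{\pm1\}$, then $\Pr[\operatorname{sgn}p(X)\ne Y]\le\Pr[c(X)\ne Y]+2\epsilon$.*
3. *If $Y\in\{\pm1\}$ and $Yc(X)\ge1$ almost surely, then $\Pr[\operatorname{sgn}p(X)\ne Y]\le4\epsilon$.*

A *network of weight $L$* is a finite sum $\sum_j a_j\psi_j(\langle w_j,x\rangle)$ with $\|w_j\|=1$ and $\sum_j|a_j|\le L$, where $L\ge1$. Each $\psi_j$ is either a threshold $\operatorname{sgn}(\cdot-b_j)$ or a 1-Lipschitz function with $|\psi_j(0)|\le1$.

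When thresholds occur, we also assume that each one-dimensional marginal of $\mu$ has density at most $\kappa$. For isotropic log-concave distributions these densities are at most 1 (Lovász and Vempala, 2007).

**Corollary 1 (Halfspaces and networks).** *Under these conditions on $\mu$, each task below can be solved with probability $1-\delta$ from one trajectory. The time step is inverse polynomial in $\kappa$, $1/\epsilon$, and $k$ or $L$.*

| Task | Running time |
|---|---|
| Excess classification error $\epsilon$ over all Boolean functions of $k$ halfspaces | $\exp(\operatorname{poly}(\kappa,k,\log\frac d{\epsilon\delta}))$ |
| Excess squared risk $\epsilon$ over all networks of weight $L$ | $\exp(\operatorname{poly}(\kappa,\log\frac{dL}{\epsilon\delta}))$ |
| Classification error $\epsilon$ when $Yc(X)\ge1$ for a network $c$ of weight $L$ | $\exp(\operatorname{poly}(\kappa,\log\frac{dL}{\epsilon\delta}))$ |

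The last row includes noiseless intersections and majorities of $k$ halfspaces, with $L=O(k)$. Both results are proved in Appendix D.

## 6 Discussions and Extensions

### 6.1 Membership queries

For Gaussian inputs, a learner with membership queries can simulate the trajectory exactly. Diakonikolas et al. (2024) give evidence that proper query learners need time exponential in a power of $1/\epsilon$, and ask about lower bounds for improper learners. Corollary 1 rules out such an exponential bound for improper learners when $d=\operatorname{poly}(1/\epsilon)$.

### 6.2 Limitations

Our learner is improper, and the degree of the polylogarithm is large. For fixed $\epsilon$, polynomial regression is faster. The covariance must be well conditioned in the coordinates where the noise is isotropic, since whitening the data also changes the dynamics.

## 7 Proof Sketch

### 7.1 Increments

Let $g(x)=\mathbb E[Y\mid X=x]\,e_\omega(x)$. The operator $P_t$ is positive semidefinite and fixes constants. Hence, at every positive observed lag,
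$$\mathbb E[Y_0Y_t\,e_\omega(\Delta_t)]=\int\bar g\,P_tg\,d\mu\ \ge\ \big|\mathbb E[Ye_\omega(X)]\big|^2.\tag{6}$$
A large Fourier coefficient thus remains large at every lag. To use this, we need concentration of the increment at its own scale.

**Lemma 5 (Poincaré inequality for increments).** *If $\mu$ is log-concave, then $\Delta_t$ has Poincaré constant at most $12t$ for every $t>0$. Under the conditions of Theorem 3, for $t\le1/(2\kappa)$, it has Poincaré constant at most $24\kappa^2t$ and covariance at least $(t/\kappa)I$.*

Conditionally on $X_0$, a bound of order $t$ is classical. The new point is that it survives averaging over $X_0$, however steep the potential is.

### 7.2 Directions

In the next two lemmas, $(Z,F)$ is as in Section 3.1. Call a unit vector $u$ *flat* if
$$|T_m(u)|\le\eta^m\quad\text{and}\quad|C_m(u)|\le\eta^m\qquad\text{for all }1\le m\le n .$$

**Lemma 6.** *Every tensor in the list has norm at most 1. If $u$ is not flat, some tensor $T$ in the list, of order $q\le n\ell$, satisfies $|T(u)|\ge(\eta/2)^q$.*

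**Lemma 7.** *Let $u$ be flat, $s=\langle u,Z\rangle$ and $\sigma^2=\mathbb Es^2$. For $0\le\tau\le\lambda$,*
$$\Big|\mathbb E[Fe^{i\tau s}]-\sum_{j<n}\frac{\mathbb E[F(i\tau s)^j]}{j!}\Big|\le2e^{-2\lambda^2},\qquad\big|\mathbb E[Fe^{i\tau s}]\big|\le14e^{-\sigma^2\tau^2/2}.\tag{7}$$

**Lemma 8.** *Let $T\ne0$ be a real tensor of order $q$, and let $u$ be a unit vector with $|T(u)|\ge\zeta^q\|T\|$, where $0<\zeta\le1$. Procedure 2 returns $v$ with $\langle v,u\rangle\ge\zeta/8$ with probability at least $e^{-16q/\zeta^2}/(12q)$.*

Let $u$ point from the current frequency $\xi$ to a large coefficient $\omega$. While the two are far apart, (6) and the second bound in (7) show that $u$ is not flat. Lemmas 6 and 8 then supply a step toward $\omega$. Once they are close, either the same progress continues, or the first bound in (7) supplies a correlated feature $e_\xi(x)x^\nu$.

## 8 Conclusion

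A single Langevin trajectory makes halfspaces and two-layer networks agnostically learnable in quasi-polynomial time under every unknown isotropic log-concave distribution. We leave open whether polynomial time is possible in this generality, and whether reversibility can be dropped.

## Appendix A. Properties of the Diffusion

Call $V$ *regular* if it is smooth with bounded derivatives of each order at least two. For regular $V$ with $\nabla^2V\succeq-\beta I$, we use these standard facts (Bakry, Gentil and Ledoux, 2014, Sections 3.2, 4.7 and 5.6). At $\beta=0$ the constants are read as limits.

- **(F1)** $C_c^\infty$ is a core for $\mathcal L$, whose kernel consists of the constants. Hence $\mathcal LC_c^\infty$ is dense among the mean-zero functions in $L^2(\mu)$.
- **(F2)** For $\phi\in C_c^\infty$, $\mathbb E\|\nabla^2\phi\|^2\le\mathbb E(\mathcal L\phi)^2+\beta\,\mathbb E\|\nabla\phi\|^2$.
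- **(F3)** Each $P_t(x,\cdot)$ has Poincaré constant at most $(e^{2\beta t}-1)/\beta$.
- **(F4)** $\mathrm{KL}(P_t(x,\cdot)\,\|\,P_t(y,\cdot))\le\beta\|x-y\|^2/(2(1-e^{-2\beta t}))$.

We also use the stability theorem of Ambrosio, Savaré and Zambotti (2009).

- **(F5)** If log-concave probability densities $\mu_j$ converge weakly to a log-concave density $\mu$, the finite-dimensional distributions of their stationary diffusions converge weakly.

Given a log-concave $\mu$, condition it on the ball of radius $j$ and convolve with $\mathcal N(0,I/j)$. The resulting $\mu_j$ have regular convex potentials, and converge to $\mu$ weakly and in second moments.

### A.1 Proof of Lemma 5

First let $V$ be regular, with $\nabla^2V\succeq-\beta I$ and $\beta t\le1/2$. Then $e^{2\beta t}-1\le4\beta t$. Let $X_t^x$ be the diffusion started at $x$. Its Jacobian $D_t=\partial X_t^x/\partial x$ solves $\dot D_t=-\nabla^2V(X_t^x)D_t$, so its operator norm is at most $e^{\beta t}$.

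Fix $g\in C_c^\infty$ and put $G(x)=\mathbb Eg(X_t^x-x)$. Conditioning on $X_0$ and using (F3) gives
$$\operatorname{Var}g(\Delta_t)\le4t\,\mathbb E\|\nabla g(\Delta_t)\|^2+\operatorname{Var}_\mu G.\tag{8}$$
We bound the last term by duality. For $\phi\in C_c^\infty$, integration by parts and the chain rule give
$$-\int G\,\mathcal L\phi\,d\mu=\int\langle\nabla G,\nabla\phi\rangle\,d\mu=\mathbb E\big\langle\nabla g(\Delta_t),(D_t-I)\nabla\phi(X_0)\big\rangle.\tag{9}$$

Write $E_1=\mathbb E\|\nabla\phi\|^2$ and $E_2=\mathbb E(\mathcal L\phi)^2$. The spectral gap gives $E_1\le\kappa E_2$, which we need only when $\beta>0$. Since $\nabla P_t\phi(x)=\mathbb E[D_t^\top\nabla\phi(X_t^x)]$, expanding the square yields
$$\begin{aligned}
\mathbb E\|D_t\nabla\phi(X_0)-\nabla\phi(X_t)\|^2
&\le(e^{2\beta t}+1)E_1-2\int\langle\nabla\phi,\nabla P_t\phi\rangle\,d\mu\\
&=(e^{2\beta t}-1)E_1+2\int(-\mathcal L\phi)(I-P_t)\phi\,d\mu\\
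&\le(4\beta\kappa+2)\,tE_2 .
\end{aligned}$$
The last step uses the spectral theorem and $y(1-e^{-ty})\le ty^2$ for $y\ge0$.

For each partial derivative $f$ of $\phi$, we have $\mathbb E(f(X_t)-f(X_0))^2=2\int f(I-P_t)f\,d\mu\le2t\,\mathbb E\|\nabla f\|^2$. Summing and using (F2),
$$\mathbb E\|\nabla\phi(X_t)-\nabla\phi(X_0)\|^2\le2(1+\beta\kappa)\,tE_2 .$$
Together, the two bounds give
$$\mathbb E\|(D_t-I)\nabla\phi(X_0)\|^2\le(8+12\beta\kappa)\,tE_2 .$$
By Cauchy–Schwarz in (9) and the density statement (F1),
$$\operatorname{Var}_\mu G\le(8+12\beta\kappa)\,t\,\mathbb E\|\nabla g(\Delta_t)\|^2 .$$
With (8), the Poincaré constant of $\Delta_t$ is at most $12(1+\beta\kappa)t$.

Taking $\beta=\kappa$ gives $24\kappa^2t$. Taking $\beta=0$ gives $12t$ for all $t$. The latter inequality passes to every log-concave $\mu$ by (F5), since $g$, $g^2$ and $\|\nabla g\|^2$ are bounded and continuous.

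Finally, let $f(x)=\langle u,x\rangle$ with $\|u\|=1$. The spectral gap gives
$$\mathbb E\langle u,\Delta_t\rangle^2=2\int f(I-P_t)f\,d\mu\ge2(1-e^{-t/\kappa})\operatorname{Var}_\mu f\ge t/\kappa .\qquad\square$$

### A.2 Independent bursts from one trajectory

**Lemma 9.** *Let $b>0$. Any $N$ bursts separated by gaps of length at least $1/\kappa+\kappa b$ are jointly within total variation distance $N(2\kappa^2d+2)/b$ of $N$ independent bursts.*

**Proof.** Apply (F4) with $\beta=\kappa$ and $t=1/\kappa$. By convexity of relative entropy, the mutual information of $X_0$ and $X_{1/\kappa}$ is at most
$$\kappa\iint\|x-y\|^2d\mu(x)\,d\mu(y)\le2\kappa^2d .$$
For non-smooth log-concave $\mu$, the same bound follows from (F5) and lower semicontinuity of relative entropy.

Let $f$ be the density of this pair with respect to $\mu\otimes\mu$. Split it as $f_1+f_2$, where $f_1=f\mathbf 1\{f\le e^b\}$. Then $\|f_1\|_{L^2}\le e^{b/2}$ and $\|f_2\|_{L^1}\le(2\kappa^2d+1)/b$. Apply $P_s$ in the second variable, with $s\ge\kappa b$. The spectral gap gives
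$$\|P_sf-1\|_{L^1}\le e^{-b}\|f_1\|_{L^2}+2\|f_2\|_{L^1}\le2(2\kappa^2d+2)/b .$$
So the two endpoints of a gap are within total variation distance $(2\kappa^2d+2)/b$ of independence. By the Markov property, the same bound holds for the observations on its two sides. Sum over the gaps. $\square$

## Appendix B. Tensor Lemmas

### B.1 Proof of Lemma 6

Equation (2) gives $A_0=1$ and $\mathbb EA_m(Z)=0$ for $m\ge1$. For a symmetric tensor $S$ with slices $S[j]$, it also gives
$$\partial_j\langle S,A_m(z)\rangle=\langle S[j],A_{m-1}(z)\rangle .$$
This holds for $S=\theta^{\otimes m}$ by differentiation, and in general by linearity. The Poincaré inequality and induction imply
$$\mathbb E|\langle S,A_m(Z)\rangle|^2\le\sum_j\mathbb E|\langle S[j],A_{m-1}(Z)\rangle|^2\le\|S\|^2 .$$
By duality, every square-integrable complex variable $R$ satisfies
$$\|\mathbb E[R\,A_m(Z)]\|\le\|R\|_{L^2}.\tag{10}$$
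In particular, $\|T_m\|\le1$.

Next take $R=\langle v,Z\rangle$ in (10), at degree $m+1$. This gives $\sum_{\mathbf j}\|C_m[\mathbf j]v\|^2\le\|v\|^2$ for all $v$. Hence $\sum_{\mathbf j}\|C_m[\mathbf j]U\|^2\le\|U\|^2$ for every matrix $U$. Apply this $\ell$ times, and use $|\operatorname{tr}U|^2\le d\|U\|^2$:
$$\|S_m\|^2\le\frac1d\sum_{\mathbf j_1,\dots,\mathbf j_\ell}\|C_m[\mathbf j_1]\cdots C_m[\mathbf j_\ell]\|^2\le\frac{\|I\|^2}d=1 .$$

Now suppose $u$ is not flat. If $|T_m(u)|>\eta^m$, its real or imaginary part has modulus at least $\eta^m/2\ge(\eta/2)^m$.

Otherwise $|C_m(u)|>\eta^m$ for some $m$. Contract the last $m$ modes of $C_m$ with $u$ to obtain a real symmetric matrix $U$. Then $|u^\top Uu|>\eta^m$. Since $\ell$ is even and $2^\ell\ge d$,
$$S_m(u)=\frac{\operatorname{tr}U^\ell}d\ge\frac{\eta^{m\ell}}d\ge(\eta/2)^{m\ell}.\qquad\square$$

### B.2 Proof of Lemma 7

Define the polynomials
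$$a(z)=\sum_{m=0}^nT_m(u)z^m,\qquad Q(z)=\frac{\sigma^2z^2}2+\sum_{m=1}^n\frac{C_m(u)}{m+2}z^{m+2}.$$
By (2), the Taylor series of $\mathbb Ee^{zs}$ and $e^{Q(z)}$ agree through degree $n$. So do those of $\mathbb E[Fe^{zs}]$ and $a(z)e^{Q(z)}$.

On $|z|\le2\lambda$, flatness and $\eta=(2\lambda)^{-3}$ give
$$|a(z)|\le2,\qquad|Q(z)-\sigma^2z^2/2|\le\frac{(2\lambda)^2}3\sum_{m\ge1}(2\lambda)^{-2m}\le\frac12.\tag{11}$$
Since $\sigma^2\le1$, we have $|e^Q|\le2e^{2\lambda^2}$ and $|ae^Q|\le4e^{2\lambda^2}$ on this disc. Cauchy's estimate for the coefficient of $z^n$ in $e^Q$ gives
$$\frac{\tau^n\,\mathbb Es^n}{n!}\le2e^{2\lambda^2}2^{-n}\le2e^{-2\lambda^2},$$
where we used $n=6\lambda^2$. For real $y$, the Taylor remainder of $e^{iy}$ after the terms of degree less than $n$ is at most $|y|^n/n!$. As $n$ is even and $|F|\le1$, the first claim follows.

The sum in (7) is also the Taylor polynomial of $ae^Q$ evaluated at $i\tau$. By Cauchy's estimates, it differs from $a(i\tau)e^{Q(i\tau)}$ by at most
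$$4e^{2\lambda^2}\sum_{j\ge n}2^{-j}\le8e^{-2\lambda^2}.$$
By (11), $|a(i\tau)e^{Q(i\tau)}|\le4e^{-\sigma^2\tau^2/2}$. Adding the three bounds proves the second claim. $\square$

### B.3 Proof of Lemma 8

Normalize $\|T\|=1$. Given vectors $g_1,\dots,g_q$, let $U_j$ be the contraction of the first $j$ modes with $g_1,\dots,g_j$. It is a matrix with $d$ rows for $j<q$, and $U_q$ is a scalar. Let $\mathcal E$ be the event that
$$\|U_j^\top u\|>\frac\zeta2\|U_j\|\qquad\text{for some }0\le j<q.$$

Let $\mathbb P$ be the law under which the $g_j$ are independent $\mathcal N(0,I)$. Let $\mathbb Q$ be the law under which they are independent $\mathcal N(2u/\zeta,I)$. Then
$$\mathbb E_{\mathbb Q}\big[\|U_{j+1}\|^2\mid g_1,\dots,g_j\big]=\|U_j\|^2+\frac4{\zeta^2}\|U_j^\top u\|^2 .$$
This is at most $2\|U_j\|^2$ unless $j$ witnesses $\mathcal E$. Iterating gives $\mathbb E_{\mathbb Q}[U_q^2\mathbf 1_{\mathcal E^c}]\le2^q$. On the other hand,
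$$\mathbb E_{\mathbb Q}U_q^2\ge(\mathbb E_{\mathbb Q}U_q)^2=(2/\zeta)^{2q}\,T(u)^2\ge4^q .$$
Therefore $\mathbb E_{\mathbb Q}[U_q^2\mathbf 1_{\mathcal E}]\ge1$.

The likelihood ratio $d\mathbb Q/d\mathbb P$ has $L^4(\mathbb P)$ norm $e^{6q/\zeta^2}$. Under $\mathbb P$, the variable $U_q$ is a Gaussian polynomial of degree $q$ with second moment 1. Hypercontractivity thus gives $\|U_q^2\|_{L^4(\mathbb P)}\le7^q$. By Hölder's inequality,
$$1\le e^{6q/\zeta^2}\,7^q\,\mathbb P(\mathcal E)^{1/2},\qquad\text{so}\qquad\mathbb P(\mathcal E)\ge e^{-16q/\zeta^2}.$$

On $\mathcal E$, the procedure picks a witnessing index with probability at least $1/q$. For its matrix $U$, the event $\langle UG,u\rangle\ge\|U^\top u\|$ has probability more than $0.158$. The event $\|UG\|>4\|U\|$ has probability at most $1/16$. Hence $\langle v,u\rangle\ge\zeta/8$ with conditional probability at least $1/12$. $\square$

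## Appendix C. Proof of Theorem 3

We first analyze the algorithm on independent bursts.

### C.1 Frequency search guarantees

In this subsection, $Y\in[-1,1]$ denotes the labels passed to Procedure 3. Call $\xi$ *useful* if
$$\max_{|\nu|<n}\big|\mathbb E[Ye_\xi(X)X^\nu]\big|\ge\frac\alpha{6(d\lambda)^n}.$$

**Lemma 10.** *Suppose $|\mathbb E[Ye_\omega(X)]|\ge\alpha$ for some $\|\omega\|\le W$. Then one run of Procedure 3, using a moderate number of bursts and operations, visits a useful point with probability at least the inverse of a moderate number.*

**Proof.** Suppose the current point $\xi$ is not useful and $\rho=\|\omega-\xi\|\le W$. Since $\operatorname{Cov}X\preceq\kappa I$,
$$|\mathbb E[Ye_\xi(X)]|\ge\alpha-\rho\sqrt\kappa .$$
It follows that $\rho>\alpha/(2\sqrt\kappa)$. With probability at least $1/j_{\max}$, the chosen radius therefore satisfies $r\le\rho\le2r$. Condition on this and put $u=(\omega-\xi)/\rho$. We show in both cases that $u$ is not flat.

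*Case (3).* Let $t_r=(\lambda/(10\kappa r))^2$. Since $\lambda/(2\sqrt\kappa)\le r\le W$, we have $h\le t_r\le1/(25\kappa)$. Thus $t_r/2\le t\le t_r$. The vector $Z$ is centered by stationarity. By Lemma 5, it has Poincaré constant at most 1, and $\sigma^2\ge1/(25\kappa^3)$.

Put $\tau=5\kappa\sqrt t\,\rho$, which lies in $[\lambda/4,\lambda]$. Then $Fe^{i\tau\langle u,Z\rangle}=Y_0Y_te_\omega(\Delta_t)$. If $u$ were flat, (6) and (7) would give
$$\alpha^2\le14\exp\Big(-\frac{\lambda^2}{800\kappa^3}\Big)\le\frac{14}{16}\alpha^2,$$
a contradiction.

*Case (4).* Again $Z$ is centered with Poincaré constant at most 1. Put $\tau=\sqrt\kappa\rho\le\lambda$. Then $Fe^{i\tau\langle u,Z\rangle}=Y_0e_\omega(X_0)$, and $\|\omega-\xi\|_1\le d\lambda$. If $u$ were flat, the first bound in (7) would give
$$\frac\alpha2\le\sum_{j<n}\frac{\big|\mathbb E[Ye_\xi(X)\langle\omega-\xi,X\rangle^j]\big|}{j!}\le e\,(d\lambda)^n\max_{|\nu|<n}\big|\mathbb E[Ye_\xi(X)X^\nu]\big|.$$
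This would make $\xi$ useful, again a contradiction.

*Estimation.* By Lemma 6, with probability at least $1/(3n)$ the procedure selects a tensor $T$ of order $q\le n\ell$ with $\|T\|\le1$ and $|T(u)|\ge(\eta/2)^q$.

Expand the reciprocal in (2) as $\sum_j(1-\mathbb Ee^{\langle\theta,Z\rangle})^j$. Only $j\le n+1$ matters. This expresses each entry of $T$ as a polynomial of degree $O(n\ell)$ in the real and imaginary parts of $\mathbb EZ^\nu$ and $\mathbb E[FZ^\nu]$, with $|\nu|\le n+2$. The number of its terms and the size of its coefficients are moderate. By (1), these moments and their sampling variances are moderate, uniformly in $\xi$ and $t$. Chebyshev's inequality then shows that a moderate batch gives
$$\|\widehat T-T\|\le\tfrac13(\eta/2)^q$$
with probability at least $1/2$. On this event, $|\widehat T(u)|\ge(\eta/4)^q\|\widehat T\|$.

*Progress.* By Lemma 8, we obtain $\langle v,u\rangle\ge\gamma$ with probability at least $e^{-256n\ell/\eta^2}/(12n\ell)$. In that case,
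$$\|\omega-\xi-\gamma rv\|^2\le\rho^2-2\gamma^2r\rho+\gamma^2r^2\le(1-\gamma^2/4)\rho^2 .$$
Thus, conditionally on the past, a step from such a point makes this progress with probability at least
$$p_0=\frac{e^{-256n\ell/\eta^2}}{72\,j_{\max}n^2\ell}.$$

The initial distance is at most $W$. After $J$ successful steps it is at most $We^{-\gamma^2J/8}\le\alpha/(2\sqrt\kappa)$, and such a point is useful. So a useful point is visited with probability at least $p_0^J$. Each of $n$, $\ell$, $1/\eta$, $j_{\max}$ and $J$ is polynomial in $\kappa\log(dW/\alpha)$. Hence $p_0^{-J}$ is moderate. $\square$

### C.2 Boosting guarantees

Condition on the current predictor $p$. On fresh bursts, the labels $(Y_t-p(X_t))/2$ satisfy the assumptions of Section 2.2. By Lemma 10, moderately many runs ensure the following with probability at least $1-\delta\chi^2/8$: if (5) fails for some $e_\omega$, a useful frequency is collected.

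Every candidate has $L^2(\mu)$ norm at most 1, by (1) and the choice of $H$. There are moderately many candidates. By Chebyshev's inequality, a fresh moderate batch makes all estimates in Step 3 accurate with probability at least $1-\delta\chi^2/8$. These events hold in all iterations with probability at least $1-\delta/2$. Assume that they do.

If (5) fails, some candidate has correlation at least $4\chi$ with $Y-p(X)$. For $p$ and $\operatorname{sgn}p$ this is immediate. For $e_\omega$, take a useful frequency, its best monomial, and the best of the four phases. The algorithm therefore returns only when (5) holds.

Every accepted candidate has true correlation at least $2\chi$. Clipping cannot increase the distance to $Y$, so
$$\mathbb E\big(Y-\operatorname{clip}(p+\chi\phi)\big)^2\le\mathbb E(Y-p)^2-4\chi^2+\chi^2 .$$
The initial risk is at most 1. Hence there are at most $1/(3\chi^2)$ updates, and the algorithm returns within its iteration limit. The predictor is evaluated by replaying these updates.

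The total number of bursts is bounded by a moderate number $N$ fixed in advance. Apply Lemma 9 with $b=2N(2\kappa^2d+2)/\delta$. Taking the bursts from one trajectory of moderate duration adds at most $\delta/2$ to the failure probability. $\square$

## Appendix D. Proofs of the Risk Bounds

### D.1 Proof of Theorem 4

Integrate (5) against the measure that approximates $c$. Since $|Y-p|\le2$,
$$|\mathbb E[(Y-p)c]|\le2\alpha B+2\epsilon=4\epsilon-2\alpha .$$

For the first claim,
$$\mathbb E(Y-p)^2-\mathbb E(Y-c)^2\le2\,\mathbb E[(Y-p)(c-p)]\le8\epsilon .$$

For the second,
$$\mathbb E[Y\operatorname{sgn}p]\ge\mathbb E|p|-2\alpha\ge\mathbb E[pc]-2\alpha\ge\mathbb E[Yc]-4\epsilon ,$$
and the error of a sign-valued classifier $f$ is $(1-\mathbb E[Yf])/2$.

For the third, $(Y-p)c=|Y-p|\,Yc\ge|Y-p|$. Moreover, $|Y-p|\ge1$ whenever $\operatorname{sgn}p\ne Y$. The error is thus at most $\mathbb E[(Y-p)c]\le4\epsilon$. $\square$

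### D.2 Proof of Corollary 1

**Lipschitz neurons:** Let $\psi$ be 1-Lipschitz with $|\psi(0)|\le1$, and put $R=\kappa/\epsilon$. Extend its restriction to $[-R,R]$ by reflection to a $4R$-periodic 1-Lipschitz function $\tilde\psi$. Then
$$|\psi(s)-\tilde\psi(s)|\le2(|s|-R)_+\le s^2/(2R).$$
At $s=\langle w,X\rangle$ with $\|w\|=1$, this has mean at most $\epsilon/2$.

The Fejér mean of $\tilde\psi$ of order $N$ is uniformly within $O(R\log N/N)$ of $\tilde\psi$. It has $O(N)$ coefficients, each of modulus at most $R+1$, and frequencies $O(N/R)$. Hence $\psi(\langle w,\cdot\rangle)\in\mathcal F(B,W,\epsilon)$ with $B,W\le\operatorname{poly}(\kappa/\epsilon)$. The approximant takes values in the range of $\psi$.

**Threshold neurons:** Replace $\operatorname{sgn}(s-b)$ by $\operatorname{clip}((s-b)/\theta)$, where $\theta=\epsilon/(4\kappa)$. The density bound makes the $L^1$ error at most $\epsilon/2$. Apply the previous construction to $\theta$ times this ramp, with accuracy $\theta\epsilon/2$, and divide by $\theta$. Again $B,W\le\operatorname{poly}(\kappa/\epsilon)$, and the approximant takes values in $[-1,1]$.

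**Networks:** Approximate each neuron to accuracy $\epsilon/L$ and sum. This gives $B,W\le\operatorname{poly}(\kappa L/\epsilon)$.

**Functions of $k$ halfspaces:** Approximate each halfspace to accuracy $\epsilon/k$, with mass $B_1$ and frequency bound $W_1$ at most $\operatorname{poly}(\kappa k/\epsilon)$. Substitute the approximants into the multilinear extension of the Boolean function. On $[-1,1]^k$ this extension is 1-Lipschitz in each coordinate, so the total $L^1$ error is at most $\epsilon$. Its coefficients have modulus at most 1, so we may take $B=(1+B_1)^k$ and $W=kW_1$.

Apply Theorems 3 and 4 with these parameters and $h=(10\kappa W)^{-2}$, and replace $\epsilon$ by $\epsilon/8$. $\square$
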